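# Bounded Memory at Every Horizon: Optimal Updating with Signals of Equal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker learns about a binary state through a stochastic automaton with at most $K$ memory states and must act at a geometrically distributed date. I determine the form of the optimal automaton when all informative signals have equal strength, as a symmetric binary signal does. The result covers every $K$, every termination probability, and every prior at which memory has value. Every optimal automaton is a ladder: it moves at most one step at a time. It can randomize only when leaving an extreme state or when moving from its initial state toward a change of action. For an initially indifferent decision-maker it is exactly the Hellman–Cover counter with sticky ends, and the optimal payoff is an explicit maximum over one integer and two probabilities. For signals close enough to equal strength, given the other parameters, every optimal automaton still moves one step at a time and ignores the small signals. Conversely, with unequal strengths and full support, every sufficiently large optimal automaton jumps, at all but countably many priors.

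**Key words:** Bounded memory, imperfect recall, finite automata, Blackwell order, confirmatory bias.

# 1 Introduction

An agent who cannot remember everything must choose what to keep, and her choices may look like biases. Hellman and Cover (1970) gave this idea its standard form: a decision-maker (DM) learns about a binary state of nature through an automaton with $K$ memory states. Wilson (2014) added a deadline that arrives with probability $\eta$ each period. For $\eta$ near zero, she showed that the optimal automaton moves only between adjacent memory states, reacts only to the strongest signals, and rarely leaves its extreme states.

Hu (2020) asks which of these predictions survive when $\eta$ is not small. He studies environments in which one signal reveals the state of nature, or nearly does, and finds that optimal automata can jump. He also gives a sufficient condition for small signals to be ignored. That condition concerns all optimal automata, and he regards the general full-support model as intractable away from the limit.

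The difficulty is old. Flower and Hellman (1972) studied symmetric binary signals with a fixed sample size numerically, and Cover, Freedman and Hellman (1976) obtained further finite-sample results. The survey by Berg, Ordentlich and Shayevitz (2024) reports no nontrivial problem whose trade-off between sample size and memory is completely known. Chatterjee and Hu (2023) treat optimal stopping by automata, and Kutay, Eryilmaz and Shroff (2026) bound the loss from finite memory in general discounted problems. To my knowledge, the form of the globally optimal automaton has not been established for all $K$ and $\eta$ under any informative signal structure with full support. The payoff is a non-concave function of order $K^2$ transition probabilities, so first-order conditions do not settle the question.

This paper establishes that form for signals of equal strength, a class that includes the symmetric binary benchmark. There are three main findings.

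First, every automaton with a given initial state is dominated, in Blackwell's sense, by a ladder with no more states. The same ladder does at least as well for every prior and every payoff function.

Second, whenever memory has value, every optimal automaton is a ladder, and its randomization is confined to specific places. Away from the two extreme states, evidence for the initial action is always recorded. Evidence against it can be discarded, but only between the initial state and the point where the action changes. If the DM is initially indifferent, this last kind of randomization disappears. The optimum is then the counter with sticky ends that Hellman and Cover designed for an infinite horizon. Thus the machine is familiar, and Wilson (2014, Appendix E) also studies the symmetric structure. What is new is that nothing else is optimal, at any horizon.

Third, these results answer Hu's question about adjacent transitions. Among full-support structures, they are optimal for all memory sizes and priors if and only if signals have equal strength. For a fixed memory size and a prior at which memory has value, they remain optimal in a neighbourhood of such a structure, and there small signals are ignored.

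The proof works with the distribution of beliefs that an automaton induces, encoded as a convex function. Replacing pieces of that function by chords spreads the beliefs apart, a standard operation in the study of the convex order (Chacon and Walsh, 1976). The new observation is that the chords can be chosen so that the result uses no additional states and is generated by a ladder. A three-term identity for the marginal values of the ladder's moves then locates the randomization.

# 2 The Model

The setting is that of Wilson (2014) and Hu (2020). The state of nature is $\theta\in\{H,L\}$, with prior $p_0\in(0,1)$ on $H$. Action $a^\theta$ pays $u^\theta>0$ in state $\theta$ and zero in the other state. In each period the DM must act with probability $\eta\in(0,1)$, which ends the problem. Otherwise she observes a signal from a finite set $\mathcal S$.

Signals are independent given $\theta$, and $s$ has probability $\mu^\theta_s>0$. Write $\xi(s)=\mu^H_s/\mu^L_s$, and assume $\xi(s)\ne1$ for some $s$. Put
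$$r=\frac{p_0u^H}{(1-p_0)u^L},\qquad \lambda=\frac{\eta}{1-\eta}.$$
If $P^\theta$ is the probability of taking $a^H$ in state $\theta$, the expected payoff is $(1-p_0)u^L(1+U)$, where
$$U=rP^H-P^L.$$
Without information the best value of $U$ is $(r-1)^+$. The DM is initially indifferent when $r=1$.

## Finite automata and beliefs

An automaton consists of a set $Q$ of at most $K$ memory states, transition probabilities $\tau(q,s;q')$, an initial state $o$, and an action rule $d:Q\to\{0,1\}$, where $d_q=1$ means $a^H$. It is *optimal* if it maximizes $U$ among all such automata. Memory is *valuable* if this maximum exceeds $(r-1)^+$.

Allowing random initial states and actions changes nothing. The payoff is linear in each, so in an optimal automaton both can be made deterministic without altering the transition rule.

The probability $f^\theta_q$ of acting in memory state $q$ is the unique solution of
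$$f^\theta_q=\eta\mathbf 1\{q=o\}+(1-\eta)\sum_{q',s}f^\theta_{q'}\mu^\theta_s\tau(q',s;q).\tag{1}$$
The probability $v_q^\theta$ of eventually taking $a^H$, starting from $q$, solves
$$v^\theta_q=\eta d_q+(1-\eta)\sum_{s,q'}\mu^\theta_s\tau(q,s;q')v^\theta_{q'}.\tag{2}$$
A state is *visited* if $f^\theta_q>0$, which does not depend on $\theta$. Its likelihood ratio is $y_q=f^H_q/f^L_q$. The value of state $q$ to a DM whose evidence has likelihood ratio $y$ is
$$w_q(y)=ryv^H_q-v^L_q.$$
Let $W=\max_q w_q$, and call $q$ *best at* $y$ if $w_q(y)=W(y)$.

The following conditions are due to Wilson (2014), building on Piccione and Rubinstein (1997). See also Hu (2020, Proposition 4.1).

**Proposition 2.1.** *In an optimal automaton, $o$ is best at $1$, and every visited state $q$ satisfies the following.*

1. *$d_q=1$ if $ry_q>1$, and $d_q=0$ if $ry_q<1$.*
2. *$\tau(q,s;q')>0$ only if $q'$ is best at $y_q\xi(s)$.*
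3. *$q$ is best at $y_q$.*

The information that the DM holds when she acts is summarized by
$$C(z)=\sum_q f^L_q\,(y_q-z)^+,\qquad z>0,\tag{3}$$
where the sum is over visited states. This function is convex and piecewise affine, with kinks exactly at the $y_q$. It equals $1-z$ below the first kink and $0$ above the last. A best action rule yields $U=rC(1/r)$. One automaton is at least as informative as another, in the sense of Blackwell (1953), exactly when its function $C$ is everywhere at least as large.

# 3 A model of equal strengths

Signals have *equal strength* if $\xi(s)\in\{\xi,1,1/\xi\}$ for all $s$ and some $\xi>1$. Call the three kinds *high*, *null* and *low*. Null signals need not be present. Let $\mu_h^\theta$ and $\mu_\ell^\theta$ be the total probabilities of high and low signals. Since probabilities sum to one in both states of nature,
$$\mu^H_h=\mu^L_\ell\equiv\mu,\qquad \mu^L_h=\mu^H_\ell\equiv\nu,\qquad \xi=\mu/\nu.$$

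A *ladder* is an automaton with states $1,\dots,n$ and only two kinds of moves. A high signal moves the DM from $i$ to $i+1$ with probability $\alpha_i$, and a low signal moves her from $i+1$ to $i$ with probability $\beta_i$. Otherwise she stays where she is. If there are several signals of one kind, these probabilities are averages over them.

For a ladder, (1) is equivalent to $\sum_i f_i^\theta=1$ together with
$$\mu^\theta_h\alpha_if^\theta_i-\mu^\theta_\ell\beta_if^\theta_{i+1}=\lambda F^\theta_i\quad(1\le i<n),\qquad F^\theta_i\equiv\sum_{k>i}f^\theta_k-\mathbf 1\{o>i\}.\tag{4}$$
Define
$$\Gamma=\xi\,\frac{\lambda+\mu}{\lambda+\nu}\in(\xi,\xi^2).$$

**Proposition 3.1.** *Suppose that signals have equal strength. For every $\eta$ and every automaton with at most $K$ states, there is a ladder with at most $K$ states that is at least as informative. All its states are visited, and*
$$\xi\le y_{i+1}/y_i\le\Gamma\quad\text{for all }i.\tag{5}$$

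The ladder does not depend on the prior or the payoffs, so the result also applies to problems with more than two actions. The lower bound in (5) says that there is never a need for two beliefs that differ by less than one signal. The upper bound determines when learning is possible at all.

**Proposition 3.2.** *With signals of equal strength, memory is valuable if and only if*
$$\Gamma^{-(K-1)}<r<\Gamma^{K-1}.\tag{6}$$

As $\eta\to0$, $\Gamma$ tends to $\xi^2$, the constant in Hellman and Cover's bound. Outside the range (6) a constant action is optimal. The main result describes all optimal automata inside it.

**Proposition 3.3.** *Suppose that signals have equal strength and that (6) holds. Every optimal automaton is a ladder with exactly $K$ states, which takes $a^L$ in states $1,\dots,c$ and $a^H$ in states $c+1,\dots,K$, for some $1\le c<K$. Moreover:*

1. *All $\alpha_i$ and $\beta_i$ are positive, and $\xi<y_{i+1}/y_i\le\Gamma$.*
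2. *If $o\le c$, then $\beta_i=1$ for all $i\le K-2$, and $\alpha_i=1$ unless $i=1$ or $o\le i\le c$. The mirror image holds if $o>c$.*
3. *As $r$ decreases to $\Gamma^{-(K-1)}$, eventually $o=1$, and every $\alpha_i$ tends to zero.*

The *mirror image* exchanges $H$ with $L$, and hence high with low, and reverses the order of the states.

Part 2 says that any bias in the interior of the ladder is confirmatory. A DM who starts out intending $a^L$ records every low signal there. She may discard high signals, but only at or above her initial state and only while she still intends $a^L$. Part 3 shows that this exception is needed at every $\eta$. It is a full-support counterpart of the randomization in Hu's model of breakthroughs.

When the DM is initially indifferent, only two probabilities remain to be chosen. Put
$$k^\theta_{2i}=\mu^\theta_h\alpha_i/\lambda,\qquad k^\theta_{2i+1}=\mu^\theta_\ell\beta_i/\lambda,\tag{7}$$
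and define continued fractions by $[\;]=1$ and $[x_1,\dots,x_m]=1/(1+x_1[x_2,\dots,x_m])$.

**Proposition 3.4.** *Suppose that signals have equal strength, $r=1$ and $K\ge2$. Up to the mirror image, every optimal automaton has $o=c$, and all its moves have probability one except possibly $\alpha_1$ and $\beta_{K-1}$. If $K\ge3$, at least one of these two is less than one. The optimal value of $U$ is the maximum of $P^H-P^L$ over $c\in\{1,\dots,K-1\}$ and $\alpha_1,\beta_{K-1}\in(0,1]$, where*
$$\frac{P^\theta}{1-P^\theta}=k^\theta_{2c}\,[k^\theta_{2c-1},\dots,k^\theta_2]\,[k^\theta_{2c+1},\dots,k^\theta_{2K-1}].\tag{8}$$

Continued fractions of this kind are classical for birth-and-death chains (Flajolet and Guillemin, 2000). As an illustration, take $K=3$, $\mu=2/3$, $\nu=1/3$ and $\eta=1/2$. With $c=2$ and $\alpha_1=1$, formula (8) gives
$$U=\frac{5}{14+3\beta_2}-\frac{2}{11+6\beta_2},$$
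which is largest at $\beta_2\approx0.46$. Stickiness pays even though the DM expects to see only one signal.

# 4 Robust predictions

## Bounded signals

Take any signal structure with $1/\xi\le\xi(s)\le\xi$ for all $s$. It can be simulated from the symmetric binary signal with $\mu=1-\nu=\xi/(1+\xi)$, a well-known fact (see, for example, Kairouz, Oh and Viswanath, 2015). After a high signal, draw $s$ with probability $(\mu\mu^H_s-\nu\mu^L_s)/(\mu-\nu)$. After a low signal, use $(\mu\mu^L_s-\nu\mu^H_s)/(\mu-\nu)$.

The simulation needs no memory. Hence (6) is necessary for memory to be valuable under any such structure. At $r=1$, the value in Proposition 3.4 is an upper bound for the whole class, and the binary signal attains it. This is a sharp Hellman–Cover bound for every geometric horizon.

## Small signals

Now perturb a structure of equal strength. Null signals become *small* signals, and the others become *big* signals of similar strengths.

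**Proposition 4.1.** *Fix $K$, $\eta$, $r$ and a structure $(\bar\mu^\theta_s)$ of equal strength satisfying (6). There is $\epsilon>0$ such that, whenever $\max_{s,\theta}|\mu^\theta_s-\bar\mu^\theta_s|<\epsilon$, the states of every optimal automaton can be ordered so that:*

1. *a signal that is null under $\bar\mu$ never changes the memory state;*
2. *a signal that is high (low) under $\bar\mu$ either leaves the state unchanged or moves it one step up (down).*

The continuity argument is that of Hu's Proposition 4.2. It requires strict inequalities in every optimal automaton, and Proposition 3.3 supplies them for all $K$ and $\eta$ throughout the range (6).

## Unequal strengths

Say that an automaton *jumps* if its states cannot be ordered so that every transition leads to the same state or a neighbouring one.

**Proposition 4.2.** *Suppose that signals do not have equal strength. For every $\eta$ and all but countably many $r$, there is $K_0$ such that every optimal automaton jumps when $K\ge K_0$.*

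Hu obtains jumps from a strong signal of one kind. Proposition 4.2 shows that any difference in strengths suffices once memory is large. Together with Proposition 3.1, it shows that equal strength is necessary and sufficient for adjacent transitions to be optimal at all memory sizes and priors.

# 5 Conclusion

With signals of equal strength, the one-step updating found by Hellman, Cover and Wilson does not depend on patience. It is optimal at every horizon, and no other full-support structure has this property at all memory sizes and priors. Randomization is confined to the extreme states and to evidence against the initial action.

Some questions remain. I have not found closed forms for the probabilities that Proposition 3.3 leaves free, or for the positions of $o$ and $c$. The neighbourhood in Proposition 4.1 is not explicit. For unequal strengths, Proposition 4.2 shows that large optimal automata jump but does not say how.

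# Appendix: Proofs

## Proof of Proposition 2.1

We have $U=w_o(1)=\sum_qf^L_qd_q(ry_q-1)$. This gives the claim about $o$ and part 1.

Differentiating (2) shows that shifting probability in $\tau(q,s;\cdot)$ from $q'$ to $q''$ changes $U$ at the rate
$$\lambda^{-1}f^L_q\mu^L_s\,\big[w_{q''}(y_q\xi(s))-w_{q'}(y_q\xi(s))\big].$$
This gives part 2.

By (1), $y_q$ is a weighted average of the likelihood ratios with which $q$ is entered, including $1$ if $q=o$. State $q$ is best at each of them, and the set where it is best is an interval. This gives part 3. ∎

## Proof of Proposition 3.1

*Step 1: two inequalities.* Define
$$TC(z)=\sum_s\mu^H_s\,C(z/\xi(s))=\sum_{q,s}f^L_q\mu^L_s\,(y_q\xi(s)-z)^+.$$
For any set $R$ of visited states, (1) gives
$$\sum_{q\in R}f^L_q(y_q-z)=\eta(1-z)\mathbf 1\{o\in R\}+(1-\eta)\sum_{q,s}f^L_q\mu^L_s(y_q\xi(s)-z)\,\tau(q,s;R).\tag{9}$$
The last sum is at most $TC(z)$. For $z\ge y_o$, take $R=\{q:y_q>z\}$, which excludes $o$. For $z\le y_o$, take $R=\{q:y_q\ge z\}$, which includes $o$. In both cases the left side is $C(z)$. Therefore
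$$TC(z)-C(z)\ \ge\ \begin{cases}\lambda C(z)&\text{for }z\ge y_o,\\ \lambda\,[C(z)-(1-z)]&\text{for }z\le y_o.\end{cases}\tag{10}$$

*Step 2: spreading the beliefs.* Construct a set of *knots*, starting with $y_o$.

- Going up from a knot $x$, let $x'$ be the smallest kink of $C$ above $x$. The next knot is $\max\{x',\xi x\}$.
- Going down from a knot $x$, let $x'$ be the largest kink below $x$. The next knot is $\min\{x',x/\xi\}$.

Stop in each direction when no kink remains. Every new knot reaches or passes a new kink, so there are $n\le K$ knots. From now on denote them by $y_1<\dots<y_n$, with $o$ the index of the starting knot. By construction, $y_{i+1}\ge\xi y_i$.

Let $\hat C$ interpolate $C$ linearly between consecutive knots and equal $C$ elsewhere. Then $\hat C$ is convex and $\hat C\ge C$. The construction has the following key property:

$(*)$ *If $y_{i+1}>\xi y_i$, then $\hat C=C$ on $[y_i,y_{i+1}]$.*

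Indeed, $C$ then has no kink inside that interval.

Each knot is a kink of $C$ or an endpoint of a chord that passes over one, so each is a kink of $\hat C$. Thus $\hat C(z)=\sum_im_i(y_i-z)^+$ with all $m_i>0$. Since $\hat C(z)=1-z$ near zero, $\sum_im_i=\sum_im_iy_i=1$.

*Step 3: building the ladder.* We seek $\alpha_i,\beta_i\in[0,1]$ such that $f^L_i=m_i$ and $f^H_i=m_iy_i$ solve (4). Put $E_i(z)=F^H_i-zF^L_i$. The two equations in (4), one for each $\theta$, are equivalent to the identity
$$\lambda E_i(z)=\nu\alpha_if^L_i\,(\xi y_i-z)+\mu\beta_if^L_{i+1}\,(z-y_{i+1}/\xi)\quad\text{for all }z.\tag{11}$$
On $I=[y_i,y_{i+1}]$, the function $E_i$ equals $\hat C$ if $i\ge o$ and $\hat C-(1-z)$ if $i<o$. In particular it is nonnegative there.

An atom of mass $m$ at $y$ contributes to $T\hat C(z)-\hat C(z)$ the amount $\nu m(\xi y-z)^+$ if $y\le z$, and $\mu m(z-y/\xi)^+$ if $y\ge z$. Consecutive knots have ratio at least $\xi$, so only two atoms contribute on $I$:
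$$T\hat C(z)-\hat C(z)=\nu m_i(\xi y_i-z)^++\mu m_{i+1}(z-y_{i+1}/\xi)^+.$$

Consider the points $z'=y_{i+1}/\xi$ and $z''=\xi y_i$ of $I$. At both, $\hat C=C$, because either they are the endpoints of $I$ or $(*)$ applies. Also $T\hat C\ge TC$. Hence (10) yields
$$0\le\lambda E_i(z')\le\nu m_i(z''-z')^+,\qquad 0\le\lambda E_i(z'')\le\mu m_{i+1}(z''-z')^+.\tag{12}$$
We have $E_i(z')>0$ if $i\ge o$ and $E_i(z'')>0$ if $i<o$. Thus $z''>z'$. Set
$$\alpha_i=\frac{\lambda E_i(z')}{\nu m_i(z''-z')},\qquad \beta_i=\frac{\lambda E_i(z'')}{\mu m_{i+1}(z''-z')}.$$
These lie in $[0,1]$ by (12). The two sides of (11) are affine and agree at $z'$ and $z''$, so (11) holds. The ladder with these probabilities and initial state $o$ therefore generates $\hat C$.

Finally, if $i\ge o$ then $E_i(z'')\ge m_{i+1}(y_{i+1}-z'')$. If $i<o$ then $E_i(z')\ge m_i(z'-y_i)$. In either case (12) gives $(\lambda+\nu)y_{i+1}\le\xi(\lambda+\mu)y_i$, which is the upper bound in (5). ∎

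## Proof of Proposition 3.2

A ladder with increasing $y_i$ and a best action rule has $U>(r-1)^+$ exactly when $y_1<1/r<y_n$. If $n\ge2$, also $y_1<1<y_n$. Proposition 3.1 then shows that (6) is necessary.

Conversely, take $n=K$, $o=1$, all $\beta_i=1$ and all $\alpha_i=\alpha$. By (4), as $\alpha\to0$,
$$f^\theta_1\to1,\qquad f^\theta_{i+1}/f^\theta_i\sim\alpha\mu^\theta_h/(\lambda+\mu^\theta_\ell).$$
Hence $y_i\to\Gamma^{i-1}$, and memory is valuable whenever $1\le1/r<\Gamma^{K-1}$. The mirror image covers $r>1$. ∎

## Proof of Proposition 3.3

Steps 1–4 concern any optimal automaton that is a ladder with $n\le K$ visited states satisfying (5). Step 5 shows that there are no other optimal automata.

Since memory is valuable, Proposition 2.1 gives a cutoff $c$ with $1\le c<n$ and $ry_c\le1\le ry_{c+1}$. Passing to the mirror image if necessary, assume $o\le c$.

*Step 1: all moves have positive probability.* Since all states are visited, $\alpha_i>0$ for $i\ge o$ and $\beta_i>0$ for $i<o$. For $i\ge o$, (11) at $z=\xi y_i$ shows that $\beta_i=0$ only if $C(\xi y_i)=0$. This requires $i=n-1$ and $y_n=\xi y_{n-1}$.

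Suppose that this happens, and write $y=y_{n-1}$. State $n$ is absorbing, so $w_n(x)=rx-1$. It is kept after a low signal, so $W(y)=w_n(y)$. Proposition 2.1 and (2), applied to state $n-1$, give
$$W(y)=\eta(ry-1)^++(1-\eta)\sum_s\mu^L_sW(y\xi(s)).$$
Since $W\ge w_n$ and $\sum_s\mu_s^Lw_n(y\xi(s))=w_n(y)$, this forces $W=w_n$ at both $\xi y$ and $y/\xi$.

The affine function $w_{n-1}-w_n$ thus vanishes at $y$ and is nonpositive on both sides of $y$. It is therefore zero, so $v^\theta_{n-1}=1$. But state $c$ can be reached from $n-1$, a contradiction. The mirror argument treats $\alpha_i$ for $i<o$.

Consequently $0<v^\theta_i<1$. Put $D_i=v_{i+1}-v_i$ and $Z_i=d_i-v_i$, omitting $\theta$ when convenient. Equation (2) becomes
$$\lambda Z_i=\mu_\ell\beta_{i-1}D_{i-1}-\mu_h\alpha_iD_i,\tag{13}$$
with $D_0=D_n=0$. Here $Z_i<0$ for $i\le c$ and $Z_i>0$ for $i>c$. Induction from the two ends gives $D_i>0$ for $1\le i<n$.

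Thus $w_{i+1}-w_i$ is strictly increasing and vanishes at $\zeta_i=D^L_i/(rD^H_i)$. Proposition 2.1 and (5) imply
$$y_i\le y_{i+1}/\xi\le\zeta_i\le\xi y_i\le y_{i+1},\qquad \zeta_o\ge1.\tag{14}$$
Moreover, $\zeta_i=\xi y_i$ if $\alpha_i<1$, and $\zeta_i=y_{i+1}/\xi$ if $\beta_i<1$.

*Step 2: a three-term identity.* Number the moves $j=2,\dots,2n-1$. Move $2i$ goes from $i$ to $i+1$, and move $2i+1$ goes from $i+1$ to $i$. With $k_j$ as in (7), and weights $\omega^H=r$ and $\omega^L=1$, define
$$N_{2i}=\omega k_{2i}f_iD_i,\qquad N_{2i+1}=\omega k_{2i+1}f_{i+1}D_i,\qquad N_1=N_{2n}=0.$$
Equations (13) and (4) give
$$N_{2i-1}-N_{2i}=\omega f_iZ_i,\qquad N_{2i}-N_{2i+1}=\omega F_iD_i.\tag{15}$$

Set $O_{2i}=\omega F_iZ_i$ and $O_{2i+1}=\omega F_iZ_{i+1}$, where $F_0=F_n=0$. We have
$$F_{i-1}-F_i=f_i-\mathbf 1\{i=o\},\qquad Z_i-Z_{i+1}=D_i-\mathbf 1\{i=c\},\qquad -Z_o=F_c=P.$$
So $N_j-O_j$ starts at zero, rises by $\omega P$ at $j=2o$, and returns to zero at $j=2c+1$. That is,
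$$N_j-O_j=J_j\equiv\omega P\,\mathbf 1\{2o\le j\le2c\}.$$
Multiplying consecutive differences in (15) now yields, for each $\theta$ and each move $j$,
$$k_j\,(N_{j-1}-N_j)(N_j-N_{j+1})=N_j\,(N_j-J_j).\tag{16}$$
This identity does not use optimality.

The signs in (15) show that $N_j$ strictly increases up to $j=2o$ and strictly decreases from $j=2c$ on. In between, each odd term is smaller than its two neighbours. Also $N_j<J_j$ for $2o\le j\le2c$, since $O_j<0$ there.

By (14),
$$\frac{N^H_{2i}}{N^L_{2i}}=\frac{\xi y_i}{\zeta_i}\in[1,\xi],\qquad \frac{N^H_{2i+1}}{N^L_{2i+1}}=\frac{y_{i+1}}{\xi\zeta_i}\le1.\tag{17}$$
Call move $j$ *tight* if $N^H_j=N^L_j$. A move with probability below one is tight.

No two consecutive moves are tight. For moves $2i$ and $2i+1$, tightness of both would give $y_{i+1}=\xi^2y_i$, contradicting (5). For moves $2i-1$ and $2i$, use (15) to write
$$(N^L_{2i-1}-N^H_{2i-1})+(N^H_{2i}-N^L_{2i})=f^L_i\,\big[W(y_i)-d_i(ry_i-1)\big].$$
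The left side is nonnegative, so $W(y_1)\ge0$ and $W(y_n)\ge ry_n-1$. Since $0<v_i^H<1$ for all $i$, the function $W(y)$ is strictly increasing and $W(y)-(ry-1)$ is strictly decreasing. The right side is therefore positive for $1<i<n$, as required.

*Step 3: where randomization can occur.* Suppose that move $j$, with $3\le j\le2n-2$, has probability $t<1$. It is tight, so its neighbours are not tight and have probability one.

Let $\theta$ be the state of nature in which the signal triggering move $j$ has probability $\nu$, and let $\theta'$ be the other. Thus $\theta=H$ for odd $j$. Let $\sigma=-1$ if $j<2o$ and $\sigma=1$ otherwise. For $e=\pm1,\pm2$, put
$$X_e=N^\theta_{j+\sigma e}/N^\theta_j,\qquad Y_e=N^{\theta'}_{j+\sigma e}/N^{\theta'}_j.$$
For $e=0,\pm1$, define $J^X_e$ and $J^Y_e$ from $J_{j+\sigma e}$ with the same normalization.

By (17), $X_{\pm1}>Y_{\pm1}$ and $X_{\pm2}\le Y_{\pm2}$. Hence $X_e-Y_e\le(X_e-X_{2e})-(Y_e-Y_{2e})$ for $e=\pm1$. Applying (16) at the neighbours of $j$ gives
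$$X_e-Y_e\le\frac{\lambda X_e(X_e-J^X_e)}{\mu(1-X_e)}-\frac{\lambda Y_e(Y_e-J^Y_e)}{\nu(1-Y_e)},\qquad e=\pm1.\tag{18}$$

Write
$$A=|X_{-1}-1|,\quad B=|X_1-1|,\quad A'=|Y_{-1}-1|,\quad B'=|Y_1-1|,\quad \kappa=A/A'.$$
All of these are positive. At $j$ itself, (16) gives
$$AB=\frac{\lambda G}{\nu t},\qquad A'B'=\frac{\lambda G'}{\mu t},\qquad\text{where } G=|1-J^X_0|,\ \ G'=|1-J^Y_0|.\tag{19}$$

*Case (a): $j<2o$ or $j>2c$.* Here $G=G'=1$ and $J^X_1=J^Y_1=0$. Both $X_{-1}$ and $Y_{-1}$ exceed one, and both $X_1$ and $Y_1$ are below one. By (19), $B'=\kappa B/\xi$. Since $B'>B$, we have $\kappa>\xi$.

Using (19) to eliminate $\lambda$, inequality (18) for $e=1$ reads
$$(\kappa-\xi)B\le tA'\,(\kappa X_1^2-\xi^2Y_1^2).$$
Now $\kappa X_1-\xi Y_1=\kappa-\xi$, so
$$(\kappa-1)(\kappa X_1^2-\xi^2Y_1^2)=(\kappa X_1-\xi Y_1)^2-\kappa(X_1-\xi Y_1)^2\le(\kappa-\xi)^2.$$
Therefore
$$(\kappa-1)B\le t(\kappa-\xi)A'.\tag{20}$$

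For $e=-1$, drop the subscript $-1$. Inequality (18) reads
$$(\kappa-1)A'\le\frac{tB}{\xi}\Big[\kappa\xi Y^2-X^2+\big(XJ^X-\kappa\xi YJ^Y\big)\Big].$$
The term in parentheses is nonpositive. It is zero unless $j=2c+1$ or $j=2o-1$. In those two cases $J^X/J^Y=rP^H/P^L$, and (15) and (17) give the following.

- If $j=2c+1$, then $\kappa=P^H/(P^L\zeta_c)$ and $X/Y=\xi y_c/\zeta_c$. The required inequality is $ry_c\le1$, which is optimality of the action in state $c$.
- If $j=2o-1$, then $\kappa=ry_oP^H/P^L$ and $X/Y=\xi y_o/\zeta_o$. The required inequality is $\zeta_o\ge1$, which is optimality of the initial state.

Also $\kappa Y-X=\kappa-1$, so
$$(\kappa-\xi)(\kappa\xi Y^2-X^2)=\xi(\kappa Y-X)^2-\kappa(X-\xi Y)^2\le\xi(\kappa-1)^2.$$
Hence $(\kappa-\xi)A'\le t(\kappa-1)B$. Together with (20), this gives $t^2\ge1$, a contradiction.

*Case (b): $j$ is odd and $2o<j<2c$.* Now $X_{\pm1}$ and $Y_{\pm1}$ all exceed one. For $e=0,\pm1$ we have $J^X_e=1+G$ and $J^Y_e=1+G'$. Put $\chi=B/B'$ and $x=A'/G'$. Then $x<1$, because $N_{j-1}<J_{j-1}$. By (19), $A/G=\xi x/\chi$. Inequality (18) for $e=-1$ becomes
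$$(\kappa-1)A'\le tB'\Big[(1+A)\Big(\frac{\chi}{\xi}-x\Big)-\xi(1+A')(1-x)\Big].$$

By (17), $1+A\le\xi(1+A')$, so the bracket is at most $(1+A)(\chi/\xi-1)$. The left side is positive, so $\chi>\xi$. Using $1+A\le\xi(1+A')$ again,
$$(\kappa-1)A'\le tB'(1+A')(\chi-\xi).$$
The same argument for $e=1$ gives $\kappa>\xi$ and
$$(\chi-1)B'\le tA'(1+B')(\kappa-\xi).$$

Finally, $1+A\le\xi(1+A')$ is equivalent to $(\kappa-\xi)(1+A')\le\kappa-1$. Likewise $(\chi-\xi)(1+B')\le\chi-1$. Multiplying the last two displays therefore gives $t^2\ge1$, again a contradiction.

The only moves not covered are $j=2$, $j=2n-1$, and the even $j$ with $2o\le j\le2c$. This proves part 2 for the ladder under consideration.

*Step 4: the ratios exceed $\xi$.* For $i\ge o$, use downward induction. If $y_n=\xi y_{n-1}$, then (11) at $z=y_n$ gives $\beta_{n-1}=0$, contradicting Step 1.

Next let $o\le i\le n-2$, and suppose $y_{i+2}>\xi y_{i+1}$. Identity (11) for $i+1$, evaluated at $z=y_{i+1}$, has a negative second term. Thus
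$$\lambda C(y_{i+1})<(\mu-\nu)f^L_{i+1}y_{i+1}.$$
If $y_{i+1}=\xi y_i$, then (11) for $i$ would give equality here, because $\beta_i=1$. So $y_{i+1}>\xi y_i$.

For $i<o$ the mirror argument applies, since $\alpha_1>0$ and $\alpha_i=1$ for $2\le i<o$. We have strengthened (14) to
$$y_i<y_{i+1}/\xi\le\zeta_i\le\xi y_i<y_{i+1}.\tag{21}$$

*Step 5: there are no other optimal automata.* Let $M$ be any optimal automaton. Let $\hat M$ be the ladder constructed from it in Proposition 3.1, with a best action rule. Then $\hat M$ is optimal. By Step 4 and $(*)$, $\hat C=C$. In particular, in every optimal automaton, distinct likelihood ratios differ by a factor greater than $\xi$.

Suppose that $\hat M$ has $n<K$ states. Split state $n$ into two copies that behave identically. Send every transition into $n$ to each copy with probability $1/2$, with one exception: a transition from $n$ to $n$ after a high signal uses probabilities $1/2\pm\delta$. The new automaton has the same payoff, so it is optimal. Its two copies have terminal probabilities
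$$f^\theta_n\big(1/2\pm\delta(1-\eta)\mu^\theta_h\big).$$
For small $\delta>0$ their likelihood ratios are distinct and arbitrarily close, a contradiction.

Thus $n=K$. The states of $M$ can therefore be identified with those of $\hat M$, with the same $f^\theta_i$ and the same initial state. We may give $\hat M$ the action rule of $M$.

Apply (9) to both automata with $R=\{i+1,\dots,K\}$ and $z=\zeta_i$. The last sum must be the same for both. By (21) and Step 1, $\hat M$ enters $R$ surely when $y_q\xi(s)>\zeta_i$ and never when $y_q\xi(s)<\zeta_i$. It therefore maximizes that sum term by term, and so $M$ does too.

Since this holds for every $i$, (21) shows that $M$ is a ladder. Its probabilities are those of $\hat M$, because (11) determines them. This proves the opening claim and parts 1 and 2.

*Step 6: part 3.* As $r\downarrow\Gamma^{-(K-1)}$, the inequalities $y_1<1$, $y_K>1/r$ and (5) force $y_i\to\Gamma^{i-1}$. Since $\sum_if^L_iy_i=1$, it follows that $f^L_1\to1$ and $f^L_2\to0$. Since $f^L_o\ge\eta$, eventually $o=1$.

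For $i\le K-2$, (11) at $z=\xi y_i$ then gives
$$\lambda f^L_{i+2}(y_{i+2}-\xi y_i)\le(\lambda+\nu)f^L_{i+1}(\Gamma y_i-y_{i+1}).$$
So $f^L_{i+1}/f^L_i\to0$ for every $i$. By (1), $f^L_{i+1}\ge(1-\eta)\nu\alpha_if^L_i$, and hence $\alpha_i\to0$. ∎

## Proof of Proposition 3.4

Condition (6) holds, and we may assume $o\le c$. If $o<c$, then (21) and (14) give $y_c\ge y_{o+1}>\zeta_o\ge1$. This contradicts $ry_c\le1$, so $o=c$. By Step 2 above,
$$N^\theta_{2c}=P^\theta(1-P^\theta).$$

*The central move.* By Proposition 3.3, the only interior move left to consider is $j=2c$ with $c\ge2$. Suppose that it has probability $t<1$. Tightness and $P^H>P^L$ give $P^H+P^L=1$.

In the notation of Step 3, $G=P^L/(1-P^L)$ and $G'=P^H/(1-P^H)$. Thus $GG'=1$, and (19) gives
$$AA'BB'=\frac{\lambda^2}{\mu\nu t^2}>\frac{\lambda^2}{\mu^2}.$$

On the other hand, $X_1=1-B>Y_1=1-B'$ and $J^X_1=J^Y_1=0$. Since $\nu<\mu$, (18) gives
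$$B'-B\le\frac\lambda\mu\left[\frac{(1-B)^2}{B}-\frac{(1-B')^2}{B'}\right]=\frac\lambda\mu\,(B'-B)\left(\frac1{BB'}-1\right).$$
So $BB'<\lambda/\mu$. Likewise $AA'<\lambda/\mu$, a contradiction.

*The formula.* Take any ladder with $o=c$ and positive move probabilities. For $j>2c$, put $\psi_j=1-N_j/N_{j-1}$. Identity (16) gives $\psi_j=1/(1+k_j\psi_{j+1})$, with $\psi_{2K}=1$. Hence
$$1-N_{2c+1}/N_{2c}=[k_{2c+1},\dots,k_{2K-1}].$$
In the same way, $1-N_{2c-1}/N_{2c}=[k_{2c-1},\dots,k_2]$. Identity (16) at $j=2c$ is then (8).

*Randomization is needed.* Suppose that $K\ge3$ and all moves have probability one. Taking differences in (13) gives
$$(\lambda+\mu+\nu)D_i=\mu_hD_{i+1}+\mu_\ell D_{i-1}+\lambda\mathbf 1\{i=c\},\qquad D_0=D_K=0.$$
The solution is unique, and substitution shows that $D^H_i=\xi^{c-i}D^L_i$. Thus $\zeta_i=\xi^{i-c}$.

Let $\tilde D$ be the solution for cutoff $K-1$. The probability of ending in state $K$, starting from $c$, is
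$$f_K=\mu_h\tilde D_1/\lambda+\tilde D_1+\dots+\tilde D_{c-1}.$$
The ratios of these terms under $H$ and $L$ are $\xi^{K-1},\xi^{K-2},\dots,\xi^{K-c}$. If $c\ge2$, then $y_K>\xi^{K-c}=\xi\zeta_{K-1}$, contradicting (14).

If $c=1$, then $\zeta_1=1$, so starting in state $2$ is also optimal. The mirror image of that automaton has $o=c=K-1\ge2$, which has just been excluded. ∎

## Proof of Proposition 4.1

Suppose not. Then there are structures converging to $\bar\mu$, each with an optimal automaton that violates the conclusion. Add unused states, if necessary, so that each automaton has $K$ states. Along a subsequence, the initial state and action rule are constant and the transition rules converge.

The solutions of (1) and (2) are continuous in the transition rule and the signal probabilities. The limit automaton is therefore optimal under $\bar\mu$. By Proposition 3.3 it is a ladder with $K$ visited states.

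By (21), in this ladder state $i$ is uniquely best at $y_i$. Only $i$ and $i+1$ can be best at $\xi y_i$, and only $i-1$ and $i$ can be best at $y_i/\xi$. These are finitely many strict comparisons, so they persist far enough along the subsequence. Part 2 of Proposition 2.1 then gives the conclusion for those automata, a contradiction. ∎

## Proof of Proposition 4.2

The argument counts distinguishable histories, as in Nerode (1958) and Hu (2020, Proposition 2.1). Let $\Sigma$ be the set of log-likelihood ratios of finite histories, including the empty one. Exclude the countably many $r$ with $-\log r\in\Sigma$. The Bayesian action is then unique after every history.

The numbers $\log\xi(s)$ take both signs. If they are commensurable, $\Sigma$ is a group $\delta\mathbb Z$. Otherwise $\Sigma$ is dense in $\mathbb R$. In either case, for any $x<x'$ in $\Sigma$ there is $b\in\Sigma$ with
$$x+b<-\log r<x'+b.\tag{22}$$

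As $K\to\infty$, the optimal payoff tends to the Bayesian payoff, because a large automaton can record all histories up to any given length. Suppose that, for infinitely many $K$, some optimal automaton does not jump. Label its states by consecutive integers with initial state $0$, and add unused absorbing states to fill $\mathbb Z$.

Along a subsequence, all transition probabilities and actions converge. The payoff from the first $m$ periods depends continuously on finitely many of them, and the remainder is $O((1-\eta)^m)$. The limit is therefore an automaton on $\mathbb Z$ that moves at most one step per signal and attains the Bayesian payoff.

Every finite history is terminal with positive probability, so the limit automaton takes the Bayesian action surely after each. By (22), two histories with different log-likelihood ratios cannot both lead to the same state with positive probability. Hence histories of length at most $m$ have at most $2m+1$ distinct log-likelihood ratios.

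For $m=1$, this leaves only two nonzero values of $\log\xi(s)$, say $g>0$ and $-g'<0$. For $m=2$, the six numbers
$$-2g',\quad -g',\quad 0,\quad g-g',\quad g,\quad 2g$$
cannot all be distinct. This forces $g=g'$, so signals have equal strength, a contradiction. ∎

# References

[1] Berg, T., O. Ordentlich and O. Shayevitz (2024). "Statistical Inference with Limited Memory: A Survey," arXiv:2312.15225.

[2] Blackwell, D. (1953). "Equivalent Comparisons of Experiments," *The Annals of Mathematical Statistics*, 24, 265–272.

[3] Chacon, R. V. and J. B. Walsh (1976). "One-Dimensional Potential Embedding," *Séminaire de Probabilités X*, 19–23.

[4] Chatterjee, K. and T.-W. Hu (2023). "Learning with Limited Memory: Bayesianism vs Heuristics," *Journal of Economic Theory*, 209, 105642.

[5] Cover, T. M., M. A. Freedman and M. E. Hellman (1976). "Optimal Finite Memory Learning Algorithms for the Finite Sample Problem," *Information and Control*, 30, 49–85.

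[6] Flajolet, P. and F. Guillemin (2000). "The Formal Theory of Birth-and-Death Processes, Lattice Path Combinatorics and Continued Fractions," *Advances in Applied Probability*, 32, 750–778.

[7] Flower, R. A. and M. E. Hellman (1972). "Hypothesis Testing with Finite Memory in Finite Time," *IEEE Transactions on Information Theory*, 18, 429–431.

[8] Hellman, M. E. and T. M. Cover (1970). "Learning with Finite Memory," *The Annals of Mathematical Statistics*, 41, 765–782.

[9] Hu, T.-W. (2020). "Forgetful Updating: Ignoring Small Signals and Approximating Big Ones," working paper, University of Bristol.

[10] Kairouz, P., S. Oh and P. Viswanath (2015). "The Composition Theorem for Differential Privacy," *Proceedings of the 32nd International Conference on Machine Learning*.

[11] Kutay, E., A. Eryilmaz and N. Shroff (2026). "Finite-Memory Control of POMDPs: Fundamental Limits and Efficient Design," arXiv:2611.03414.

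[12] Nerode, A. (1958). "Linear Automaton Transformations," *Proceedings of the American Mathematical Society*, 9, 541–544.

[13] Piccione, M. and A. Rubinstein (1997). "On the Interpretation of Decision Problems with Imperfect Recall," *Games and Economic Behavior*, 20, 3–24.

[14] Wilson, A. (2014). "Bounded Memory and Biases in Information Processing," *Econometrica*, 82, 2257–2294.
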